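\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{\large\textbf{What Multiple Survey Responses Reveal:\\
Latent Class Models Are Identified up to a Polylogarithmic Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what can be learned from $J$ survey questions when respondents misreport in different and unknown ways. We assume that answers are independent given a latent type, and that there are at most $N$ types, or $N$ small clusters of types. No rank, separation, monotonicity or functional form condition is imposed. If two such models generate the same distribution of answers, their populations can be matched so that the expected discrepancy in response probabilities, \emph{summed over all questions}, is $O(\log^{10}N)$. The bound depends neither on $J$ nor on the number of answer categories, and a discrepancy of order $\log N$ can occur. With H\"older continuous heterogeneity of any fixed dimension, the ambiguity per question is therefore $1/J$ up to logarithms, which is optimal. When the types are separated, we also obtain exponential bounds on the prevalence of a sensitive trait and, for finitely many types, point identification.
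\end{abstract}

\section{Introduction}

People who are asked about sexual orientation, prejudice or illegal behavior differ in two unobserved respects: what is true of them, and how they choose to answer. A researcher sees only the answers, and has to disentangle the two without a validation sample.

\citet{AL} propose the multiple response technique (MRT) for this purpose. Every respondent answers several related questions, and the method of \citet{Hu} recovers the prevalence of the trait together with the response probabilities of each group. The technique requires that, given demographics, the trait be the only unobserved factor linking the answers. It also requires each question to have as many answer categories as the latent variable has values. Both requirements fail for yes-no questions if respondents vary in their willingness to disclose, or if an attitude comes in degrees. An and Liu's simulations show the bias that dependent answers produce. Adding a parametric model of the dependence is not a safe remedy, since competing models can fit about equally well and disagree on the estimates \citep{AD}.

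The underlying question is how much multiple responses identify when the form of the heterogeneity is left open. We answer it up to a power of a logarithm. Call the list of a respondent's $J$ answer distributions her \emph{response profile}, and measure the distance between two profiles by adding up the total variation distances over the questions. We assume that answers are independent given the profile, and that the profiles in the population can be covered by $N$ balls of radius one. The location of these balls is unknown and unrestricted.

Our main result, Theorem \ref{thm:main}, is that two models satisfying these assumptions and generating the same data are within Wasserstein distance $C\log^{10}N$, where $C$ is an absolute constant. The distance can be of order $\log N$ once $J\ge\log_2N$. For comparison, estimating each respondent's profile from her own answers gives a bound of order $\sqrt{J\log N}$. That individual error cannot in general be reduced below $\sqrt J$. The theorem shows that it disappears, up to logarithms, at the level of the population.

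There are three consequences. First, suppose that response probabilities depend on a latent vector of fixed dimension, either H\"older continuously on a cube or, for binary answers, through unknown monotone functions of linear indices. Then $N$ is polynomial in $J$, and the distribution of profiles is identified to within $O(\log^{10}J/J)$ per question. The order $1/J$ cannot be improved. Second, suppose in addition that the profiles of people with and without the trait lie in known regions that are $g$ apart per question. Then the prevalence is determined to any fixed precision by about $1/g$ questions, up to logarithms, whereas classifying individuals takes $1/g^2$. Third, a model with $N$ types that are pairwise more than $C\log^{10}N$ apart is point identified among all models with at most $N$ types.

The paper contributes to the literature on finite mixtures and measurement error. Exact results there rest on rank conditions \citep{Kr,HZ,Hu}. With binary answers, $2\lceil\log_2N\rceil+1$ questions identify $N$ types outside an exceptional algebraic set of parameters \citep{AMR}. Explicit sufficient conditions use $2N-1$ questions, each of which distinguishes all the types \citep{TMM,GJ}. These results do not say how far apart equivalent models can be when their conditions fail. Theorem \ref{thm:main} holds at every parameter value and allows far more types than questions.

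It also contributes to the literature on continuous heterogeneity with discrete measurements. \citet{Do} and \citet{He} prove identification in the limit $J\to\infty$ for a scalar trait with monotone, regular response curves. \citet{Wi} proves identification in the limit for a nonseparable model with binary proxies. \citet{CX} obtain a superpolynomial rate for the coefficients of a multidimensional linear index model with a known analytic link. When one binary question is repeated $J$ times, the rate $1/J$ for the mixing distribution follows from polynomial approximation on an interval \citep{TKV,VKVK}. To our knowledge, no previous result comes close to this rate for distinct questions and heterogeneity of arbitrary form.

The proof borrows several tools. We use Scheff\'e sets \citep{DL} and the tournament estimator of \citet{Bi}. Expanding around a preliminary estimate is in the spirit of local moment matching \citep{HJW}. Random subsets of geometrically varying size were used by \citet{VV} to isolate an element, and by \citet{ABFR} to represent a logical ``or'' by a polynomial of low degree. That a small support permits recovery from little information per person is also the theme of \citet{WY}, for binary vectors observed through known noise. The main new step is a version of the isolation polynomial that stays bounded when its inputs are not binary.

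Section \ref{sec:model} presents the model and the main theorem. Section \ref{sec:app} applies it to sensitive traits, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Multiple Responses with Unobserved Heterogeneity}\label{sec:model}

\subsection{The model and its scope}

Each respondent gives answers $X=(X_1,\dots,X_J)$, where $X_j$ takes values in a finite set $\mathcal X_j$. An answer may be a yes or no, a point on a scale, or the count reported in a list experiment. Everything can be read conditionally on observed characteristics $Z=z$, which we suppress.

A response profile is a list $\theta=(\theta_1,\dots,\theta_J)$, where $\theta_j$ is a probability distribution on $\mathcal X_j$. Let $\Theta$ be the set of all profiles, and put
\[
d_j(\theta,\theta')=\max_{A\subseteq\mathcal X_j}|\theta_j(A)-\theta_j'(A)|,
\qquad d(\theta,\theta')=\sum_{j=1}^Jd_j(\theta,\theta').
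\]
For yes-no questions, $d$ is the sum of the absolute differences between the probabilities of answering yes. It ranges from $0$ to $J$.

\begin{asp}\label{as:ci}
A respondent's profile $\theta$ is drawn from a distribution $\mu$ on $\Theta$. Given $\theta$, her answers are independent and $X_j$ has distribution $\theta_j$.
\end{asp}

The profile may depend on the sensitive trait $X^*$ and on any other unobservables, so the answers can be dependent given $X^*$. The data reveal
\[
P_\mu(x_1,\dots,x_J)=\int\prod_{j=1}^J\theta_j(x_j)\,d\mu(\theta).
\]
Assumption \ref{as:ci} alone has no content, because every pattern of answers could be declared a type of its own. Some limit on the amount of heterogeneity is needed. Throughout, $N\ge3$ is an integer.

\begin{asp}\label{as:N}
The distribution $\mu$ is supported on a union of at most $N$ closed $d$-balls of radius one.
\end{asp}

Let $\cM(N)$ be the set of such distributions. It contains every latent class model with at most $N$ classes. It also contains broad families of models with continuous heterogeneity.

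\begin{prop}\label{prop:ex}
Let $\theta=\theta(X^*,U)$, where $X^*$ takes $K\ge2$ values and the joint distribution of $(X^*,U)$ is arbitrary.

(a) If $U\in[0,1]^s$ and $d_j(\theta(c,u),\theta(c,u'))\le A\|u-u'\|_\infty^a$ for all $j,c,u,u'$, with $A,a>0$, then Assumption \ref{as:N} holds for $N\ge K\lceil(AJ)^{1/a}\rceil^s$.

(b) If $U\in\mathbb R^s$, answers are binary, and $\Pr(X_j=1\mid X^*=c,U=u)=G_{cj}(b_{cj}'u)$ for some vectors $b_{cj}$ and monotone functions $G_{cj}$, then Assumption \ref{as:N} holds for $N\ge K(2J^2+1)^s$.
\end{prop}
\begin{proof}See Appendix \ref{app}.\end{proof}

In part (a) the response probabilities need not be monotone in $U$, and different values of $U$ may produce the same profile. In part (b) the links need not be continuous. The coordinates of $U$ have no meaning without further normalization, so the object to be recovered is the distribution $\mu$ of profiles.

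\subsection{The identification strategy}

Write $\E_\theta$ for the expectation over the answers of a respondent with profile $\theta$. For a set $B$ of questions, let $\cO(B)$ be the linear space of functions of the form
\[
F(\theta)=\E_\theta[h(X_B)],
\]
where $h$ is any real function of the answers in $B$. We call these functions \emph{observable}, because $\int F\,d\mu$ is determined by $P_\mu$. By independence, a product of observable functions is observable if they use disjoint sets of questions.

To count the respondents whose profile lies in a set $S$, we look for an observable function close to the indicator of $S$. A classification rule corresponds to a statistic $h$ with values in $[0,1]$. We allow $h$ to be large and of either sign, and control only its expectation, at the profiles that actually occur. Let $S^R=\{\theta:\inf_{\theta'\in S}d(\theta,\theta')\le R\}$.

\begin{prop}\label{prop:sep}
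There is an absolute constant $C$ with the following property. Let $\Gamma\subseteq\Theta$ be a union of at most $2N$ closed balls of radius one, let $R\ge C\log^{10}N$, and put $\varepsilon=\frac12\exp\{-R/(C\log^7N)\}$. There are three disjoint sets of questions such that, for each of these sets $B$ and every $S\subseteq\Theta$, some $F\in\cO(B)$ satisfies
\begin{equation}\label{eq:sand}
\ind_S-\varepsilon\ \le\ F\ \le\ \ind_{S^R}+\varepsilon\qquad\text{on }\Gamma.
\end{equation}
\end{prop}
\begin{proof}See Appendix \ref{app}.\end{proof}

On $\Gamma$, the distance to $S$ is, up to a bounded error, a minimum of maxima of linear scores. We first construct an observable approximate threshold for each linear score. One block of questions locates the profile roughly, and a second block corrects the error in expectation.

The difficulty is to combine the thresholds. Multiplying $N$ of them would use $N$ disjoint blocks of questions and would cost a factor $N$ in precision. Adding them uses no extra questions, but a sum does not stay bounded. We use a product of $O(\log^2N)$ sums over random subsets, with thresholds staggered in such a way that the product either lies in $[0,1]$ or has a vanishing factor.

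Let $W(\mu,\nu)$ be the Wasserstein distance, that is, the smallest value of $\E\,d(\theta,\theta')$ over all joint distributions with marginals $\mu$ and $\nu$. Applying Proposition \ref{prop:sep} to the balls of two competing models gives the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C\ge1$ such that the following holds for all $J$, all finite answer sets and all $N\ge3$. Let $\mu,\nu\in\cM(N)$ satisfy $P_\mu=P_\nu$.

(i) For every Borel set $S\subseteq\Theta$ and every $R\ge C\log^{10}N$,
\[
\mu(S)\le\nu(S^R)+\exp\Big(-\frac{R}{C\log^7N}\Big).
\]

(ii) $W(\mu,\nu)\le C\log^{10}N$.
\end{thm}
\begin{proof}See Appendix \ref{app}.\end{proof}

From now on $C$ denotes a constant for which both Proposition \ref{prop:sep} and Theorem \ref{thm:main} hold. The next result shows what cannot be improved.

\begin{prop}\label{prop:low}
Let the answers be binary.

(a) If $J\ge k=\lfloor\log_2N\rfloor$, there are $\mu,\nu$ with at most $N$ atoms each and disjoint supports such that $P_\mu=P_\nu$ and any two of their atoms are at least $k/12$ apart. In particular, $W(\mu,\nu)\ge k/12$.

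(b) For every $J$ there are $\mu,\nu$ with $J+2$ atoms in total, each atom having the same probability of yes on all questions, such that $P_\mu=P_\nu$ and $d_j(\theta,\theta')\ge1/(J+1)$ for all $j$ and all atoms $\theta$ of $\mu$ and $\theta'$ of $\nu$.
\end{prop}
\begin{proof}See Appendix \ref{app}.\end{proof}

By part (a), the worst-case ambiguity lies between the first and the tenth power of $\log N$. By part (b), no polylogarithmic bound holds if $d$ is replaced by $\sum_jd_j^{\,a}$ with $0<a<1$. A logarithmic bound for $a=2$ is easy to obtain by classification, and Theorem \ref{thm:main} reaches the endpoint $a=1$. Combining the theorem with Propositions \ref{prop:ex} and \ref{prop:low}(b) gives the rate for continuous heterogeneity.

\begin{coro}\label{cor:cont}
Consider either family in Proposition \ref{prop:ex}, with $K$, $s\ge1$, $A\ge1$ and $a\in(0,1]$ fixed. Any two models in the family with $P_\mu=P_\nu$ satisfy $W(\mu,\nu)/J=O(\log^{10}J/J)$, uniformly as $J\to\infty$. For binary answers, some such pair has $W(\mu,\nu)/J\ge1/(J+1)$.
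\end{coro}

\section{Recovering Sensitive Information}\label{sec:app}

\subsection{Prevalence and misreporting}

Let $X^*\in\{0,1\}$ and $\delta=\Pr(X^*=1)$. To pass from profiles to the trait, one has to say which profiles belong to people who have it. This is the role of the ordering condition in \citet{AL}. Without some such condition, a person with the trait could answer exactly like a person without it.

\begin{asp}\label{as:gap}
There are known Borel sets $\Theta_0,\Theta_1$, at distance greater than $gJ$ from each other, such that $\theta\in\Theta_{X^*}$ almost surely.
\end{asp}

For example, the assumption holds if the average probability of a yes is at least $\frac12+g$ for people with the trait and at most $\frac12-g$ for the others. No single question needs to separate the groups. A small $g$ corresponds to heavy concealment.

\begin{coro}\label{cor:prev}
Let two models, with probabilities $\Pr$ and $\Pr'$, satisfy Assumptions \ref{as:ci}--\ref{as:gap} with the same $N,\Theta_0,\Theta_1$ and generate the same distribution of answers. If $gJ\ge C\log^{10}N$, their prevalences satisfy
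\[
|\delta-\delta'|\le\exp\Big(-\frac{gJ}{C\log^7N}\Big).
\]
If also $N\ge J$, then for $c=0,1$,
\[
\frac1J\sum_{j=1}^J\sum_{x\in\mathcal X_j}
\big|{\Pr}(X_j=x,X^*=c)-{\Pr}'(X_j=x,X^*=c)\big|\le\frac{4C\log^{10}N}{J}.
\]
\end{coro}
\begin{proof}See Appendix \ref{app}.\end{proof}

The second bound concerns how each group answers each question, which is the disaggregated information that MRT is designed to deliver. To see the force of the first, take the example above with $g=J^{-3/4}$ and $N$ polynomial in $J$. For respondents whose probabilities all equal $\frac12\pm g$, classification is asymptotically no better than a coin toss. The ambiguity in the prevalence nevertheless vanishes faster than any power of $J$.

\subsection{Point identification}

With finitely many separated types, the approximation becomes exact.

\begin{thm}\label{thm:exact}
Let $\mu$ have $N\ge3$ atoms whose pairwise distances exceed $C\log^{10}N$. If $\nu$ has at most $N$ atoms and $P_\nu=P_\mu$, then $\nu=\mu$.
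\end{thm}
\begin{proof}See Appendix \ref{app}.\end{proof}

The competing model need not be separated, and the shares of the types may be arbitrarily small. Different pairs of types may be distinguished by different questions, and by very little on each. Proposition \ref{prop:low}(a) shows that a separation of $\lfloor\log_2N\rfloor/12$ does not guarantee uniqueness among models with at most $N$ types. Once $\mu$ is identified, any known rule that assigns profiles to trait values yields the prevalence and the misreporting probabilities exactly.

\subsection{Estimation}

Fix $J$ and $N$, and let $\hat\mu_n\in\cM(N)$ minimize the total variation distance between $P_{\hat\mu_n}$ and the empirical distribution of the answers of $n$ independent respondents. The set $\cM(N)$ is weakly compact, as one sees by passing to subsequences along which the centers of the balls converge. The map $\mu\mapsto P_\mu$ is continuous. Hence, if the true $\mu$ lies in $\cM(N)$, almost surely every limit point of $\hat\mu_n$ generates $P_\mu$, and $\limsup_nW(\hat\mu_n,\mu)\le C\log^{10}N$.

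This limit can require very large samples. Even for one repeated binary question, the minimax error per question is at least of order $(J\log n)^{-1/2}$ when $J$ lies between a multiple of $\log n$ and a power of $n$ \citep{VKVK}.

\section{Conclusions}\label{sec:con}

Approximate identification from conditionally independent responses needs only a limit on the number of distinguishable ways of answering. With $N$ of them, the total ambiguity about response probabilities is polylogarithmic in $N$, however many questions there are and however the types are arranged. This extends the logic of MRT to respondents who differ along several unobserved dimensions.

Our constants are large, and the bounds are not numerically informative for short questionnaires. We do not expect the exponent ten to be sharp, and we leave open whether $O(\log N)$ is the right order. Efficient computation and finite-sample rates over $\cM(N)$ are also open.

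\bigskip
\noindent\textbf{\LARGE Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

\paragraph{Proof of Proposition \ref{prop:ex}.}
Fix the value $c$ of $X^*$. It is enough to partition the range of $U$ into cells on which every $\theta_j$ varies by at most $1/J$, since the profiles of such a cell lie in a ball of radius one. In (a), use a grid of cubes with side $1/\lceil(AJ)^{1/a}\rceil$. In (b), each of the $J^2$ sets $\{u:G_{cj}(b_{cj}'u)\ge i/J\}$, $1\le i,j\le J$, is an open or closed half-space, the empty set, or $\mathbb R^s$. An arrangement of $n$ hyperplanes in $\mathbb R^s$ has at most $\sum_{i\le s}2^i\binom ni\le(2n+1)^s$ faces of all dimensions. Use these faces as cells. \qed

\paragraph{Notation for Proposition \ref{prop:sep}.}
Let $Q$ be the set of centers of the balls that form $\Gamma$, so $|Q|\le2N$. A \emph{center of} $\theta\in\Gamma$ is any $p\in Q$ with $d(\theta,p)\le1$. Put
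\[
\ell=\log(128N^4),\qquad\text{so that}\quad 1\le\log N\le\ell\le9\log N.
\]
For $q,q'\in Q$, define the sets $A_j^{qq'}=\{x\in\mathcal X_j:q_j'(x)>q_j(x)\}$ and the \emph{score}
\[
u_{qq'}(\theta)=\sum_{j=1}^J\big\{\theta_j(A_j^{qq'})-q_j(A_j^{qq'})\big\}.
\]
Each score is $1$-Lipschitz for $d$, is at most $d(\theta,q)$, and satisfies $u_{qq'}(q')=d(q',q)$. Taking $q'$ to be a center of $\theta$ shows that the $1$-Lipschitz function $v_q=\max_{q'\in Q}u_{qq'}$ satisfies
\begin{equation}\label{eq:v}
d(\theta,q)-2\le v_q(\theta)\le d(\theta,q),\qquad\theta\in\Gamma.
\end{equation}

A \emph{ramp for $u$ at $t$, of width $r$}, is any function $\phi:\Gamma\to[0,1]$ that equals $0$ where $u\le t$ and $1$ where $u\ge t+r$. Its other values are arbitrary and need not be a function of $u$. A set $B$ of questions \emph{$(r,\varepsilon)$-resolves} $u$ if, for every real $t$, some $F\in\cO(B)$ is within $\varepsilon$ of such a ramp everywhere on $\Gamma$. Replacing $F$ by $1-F$ shows that $B$ then also $(r,\varepsilon)$-resolves $-u$.

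\begin{lem}\label{lem:lin}
For all positive integers $D$ and $m$, there are $D$ disjoint sets of questions, each of which $(r,e^{-m})$-resolves every score, with $r=128000\,Dm\ell$.
\end{lem}

\begin{proof}
Let $H=32Dm$. Write $\rho_B(p,q)=\sum_{j\in B}d_j(p,q)^2$, and let $\rho(p,q)$ be the same sum over all questions.

\emph{Step 1: representative blocks.} Assign the questions independently and uniformly to $H$ blocks, some of which may be empty. For a given block $B$ and a vector $e\in[-1,1]^J$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
\[
\Big|H\sum_{j\in B}e_j-\sum_{j=1}^Je_j\Big|\le\sqrt{2H\ell}\,\|e\|_2+H\ell\le\tfrac12\|e\|_2^2+2H\ell.
\]
For all $p,q\in Q$, apply this to $e_j=d_j(p,q)^2$, and to $e_j=p_j(A_j)-q_j(A_j)$ for every sequence $(A_j)$ that defines a score $u$. In both cases $\|e\|_2^2\le\rho(p,q)$. There are at most $2(2N)^4$ vectors, so with probability at least $1/2$ the block satisfies
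\begin{align}
|H\rho_B(p,q)-\rho(p,q)|&\le\tfrac12\rho(p,q)+2H\ell,\label{eq:g1}\\
\Big|u(q)+H\sum_{j\in B}\{p_j(A_j)-q_j(A_j)\}-u(p)\Big|&\le\tfrac12\rho(p,q)+2H\ell\label{eq:g2}
\end{align}
for all $p,q,u$. Call such a block \emph{good}. Fix an assignment with at least $H/2=16Dm$ good blocks. In Steps 2--4, let $B'$ and $B$ be two different good blocks, let $\theta\in\Gamma$, and let $p$ be a center of $\theta$.

\emph{Step 2: a preliminary estimate.} For each pair of distinct centers, taken in a fixed order $(q,q')$, compute
\[
\sum_{j\in B'}d_j(q,q')\,\ind\{X_j\in A_j^{qq'}\}.
\]
Its means under $q$ and $q'$ differ by $\rho_{B'}(q,q')$. The center whose mean is closer to the observed value beats the other, with ties broken by a fixed rule. Let $\lambda(q)$ be the largest $\rho_{B'}(q,q')$ among the $q'$ that beat $q$, or zero if there are none. Let $\hat q=\hat q(X_{B'})$ minimize $\lambda$, and put $V=\rho_{B'}(p,\hat q)$. If $\hat q\ne p$, one of the two beats the other. So in all cases $V\le\max\{\lambda(p),\lambda(\hat q)\}=\lambda(p)$.

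The mean of each statistic under $\theta$ is within one of its mean under $p$. Put $w=\rho_{B'}(p,q)$. If $w\ge2$, Hoeffding's inequality gives
\[
{\Pr}_\theta(q\text{ beats }p)\le\exp\{-2(w/2-1)^2/w\}\le e^{2-w/2},
\]
and the final bound is trivial if $w<2$. Therefore
\begin{equation}\label{eq:V}
\E_\theta e^{V/2}\le1+2Ne^2\le e^{\ell}.
\end{equation}

\emph{Step 3: approximating complex exponentials.} Fix a score $u$ with sets $(A_j)$. For $0\le\xi\le1/(13H\ell)$, define
\[
h_\xi(X)=e^{\mathrm i\xi u(\hat q)}\prod_{j\in B}\Big(1+\mathrm i\xi H\big[\ind\{X_j\in A_j\}-\hat q_j(A_j)\big]\Big).
\]
Put $y=\xi H$ and $z_j=\theta_j(A_j)-\hat q_j(A_j)$. The conditional expectation of $h_\xi$ given $X_{B'}$ is $e^{\mathrm i\xi u(\hat q)}\prod_{j\in B}(1+\mathrm iyz_j)$.

By (\ref{eq:g1}) for $B'$, we have $\rho(p,\hat q)\le2HV+4H\ell$. By (\ref{eq:g1}) for $B$, it follows that $\rho_B(p,\hat q)\le3V+8\ell$. Using $d(\theta,p)\le1$ and (\ref{eq:g2}), we obtain
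\[
\sum_{j\in B}z_j^2\le6V+18\ell,\qquad
\Big|u(\hat q)+H\sum_{j\in B}z_j-u(\theta)\Big|\le H(V+6\ell).
\]
For real $z$ we have $|(1+\mathrm iz)e^{-\mathrm iz}-1|\le z^2/2$. Since $y\le1/3$, this gives
\[
\Big|\prod_{j\in B}(1+\mathrm iyz_j)-e^{\mathrm iy\sum_{j\in B}z_j}\Big|
\le\exp\Big(\frac{y^2}2\sum_{j\in B}z_j^2\Big)-1\le e^{y(V+3\ell)}-1.
\]
So the conditional expectation of $h_\xi$ differs from $e^{\mathrm i\xi u(\theta)}$ by at most
\[
e^{y(V+3\ell)}-1+y(V+6\ell)\le e^{y(2V+9\ell)}-1.
\]
As $4y\le1$, Jensen's inequality and (\ref{eq:V}) give $\E_\theta e^{2yV}\le e^{4y\ell}$. Hence
\begin{equation}\label{eq:exp}
\big|\E_\theta h_\xi-e^{\mathrm i\xi u(\theta)}\big|\le e^{13y\ell}-1\le26H\ell\xi.
\end{equation}

\emph{Step 4: a crude ramp.} Let $\omega=1/(100H\ell)$ and note that $r=4000H\ell=40/\omega$. The function
\[
\psi(z)=\frac12+\frac1\pi\int_0^\omega\Big(1-\frac\xi\omega\Big)\frac{\sin\xi z}{\xi}\,d\xi
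\]
is the distribution function of the Fej\'er density $(1-\cos\omega z)/(\pi\omega z^2)$. In particular, $\psi(-r/2)=1-\psi(r/2)\le4/(\pi\omega r)<1/20$. Given $t$, put
\[
F(\theta)=\E_\theta\Big[\frac12+\frac1\pi\int_0^\omega\Big(1-\frac\xi\omega\Big)
\frac{\operatorname{Im}\{e^{-\mathrm i\xi(t+r/2)}h_\xi(X)\}}{\xi}\,d\xi\Big].
\]
The integral is finite because $h_\xi$ is smooth in $\xi$ and $h_0=1$. The statistic does not depend on $\theta$ or $p$, so $F\in\cO(B\cup B')$. By (\ref{eq:exp}),
\[
|F(\theta)-\psi(u(\theta)-t-r/2)|\le13H\ell\omega/\pi<1/20\qquad\text{on }\Gamma.
\]
Thus on $\Gamma$ the observable function $(20F+1)/22$ takes values in $[0,1]$. It is at most $1/4$ where $u\le t$ and at least $3/4$ where $u\ge t+r$.

\emph{Step 5: amplification.} Use $8m$ disjoint pairs of good blocks to build such functions $F_1,\dots,F_{8m}$. Consider the probability that more than $4m$ of $8m$ independent Bernoulli variables with means $F_1(\theta),\dots,F_{8m}(\theta)$ equal one. It is a multilinear polynomial in the $F_i$, so it is observable. On $\Gamma$ it lies in $[0,1]$. By Hoeffding's inequality, it is at most $e^{-m}$ where $u\le t$ and at least $1-e^{-m}$ where $u\ge t+r$. So the union of any $16m$ good blocks $(r,e^{-m})$-resolves every score, and there are $D$ disjoint unions of this kind.
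\end{proof}

For the next lemma, put $\kappa=\lceil\log_2(2N)\rceil$, $L=\lceil8\ell\rceil$ and $D_0=4L(\kappa+1)=O(\ell^2)$.

\begin{lem}\label{lem:max}
There is an absolute constant $C_0$ with the following property. Let $u_1,\dots,u_M$ be $1$-Lipschitz functions on $\Gamma$, where $1\le M\le2N$, and let $r\ge1$ and $\varepsilon\le1$. If each of $D_0$ disjoint sets of questions $(r,\varepsilon)$-resolves every $u_f$, then their union $(5(\kappa+2)r,\,e^{C_0\ell^3}\varepsilon)$-resolves $\max_fu_f$.
\end{lem}

\begin{proof}
Fix $t$.

\emph{Step 1: levels.} For $k=-1,0,\dots,\kappa$ and $p\in Q$, define
\[
t_k=t+5r(\kappa-k),\qquad I_k(p)=\{f:u_f(p)>t_k\}.
\]
Then $I_{k-1}(p)\subseteq I_k(p)$. Call a level $k\ge0$ \emph{sparse} at $p$ if $|I_k(p)|\le2^k$. Call it \emph{decisive} at $p$ if it is sparse and $|I_{k-1}(p)|>2^{k-1}$. Level $\kappa$ is always sparse. By downward induction on $k$,
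\begin{equation}\label{eq:dich}
\text{either some level is decisive at $p$, or all levels are sparse at $p$ and $I_{-1}(p)=\emptyset$.}
\end{equation}

\emph{Step 2: isolating sets.} We claim that there are sets $T_{ki}\subseteq\{1,\dots,M\}$, for $0\le k\le\kappa$ and $1\le i\le L$, such that for all $p\in Q$ and all $k$:
\begin{itemize}
\item[(S)] if level $k$ is sparse at $p$, then $\sum_{i=1}^L|T_{ki}\cap I_k(p)|\le L$;
\item[(D)] if level $k$ is decisive at $p$, then for some $i$ the set $T_{ki}\cap I_k(p)$ has exactly one element, and this element belongs to $I_{k-1}(p)$.
\end{itemize}
To see this, put each $f$ in each $T_{ki}$ independently with probability $\eta=2^{-k-1}$. At a sparse level the sum in (S) is binomial with mean at most $L/2$, so it exceeds $L$ with probability at most $e^{-L/6}$. At a decisive level, each $i$ has the property in (D) with probability
\[
|I_{k-1}(p)|\,\eta\,(1-\eta)^{|I_k(p)|-1}\ge\tfrac14\cdot\tfrac12,
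\]
so (D) fails with probability at most $e^{-L/8}$. The total probability of failure is at most $4N(\kappa+1)e^{-\ell}<1$. This proves the claim.

\emph{Step 3: the product.} Allocate four of the $D_0$ sets of questions to each pair $(k,i)$. For every $f$, these four sets provide observable approximations to ramps
\[
\alpha_f^{ki},\quad\beta_f^{ki},\quad\tilde\beta_f^{ki},\quad\gamma_f^{ki}
\qquad\text{for $u_f$ at}\qquad t_k+r,\quad t_k+2r,\quad t_k+2r,\quad t_k+3r,
\]
respectively, each of width $r$. Working first with the exact ramps, define
\[
a_{ki}=1-\frac1L\sum_{i'=1}^L\sum_{f\in T_{ki'}}\alpha_f^{ki},\qquad
b_{ki}=1-\sum_{f\in T_{ki}}\gamma_f^{ki}+\sum_{\substack{f,f'\in T_{ki}\\f\ne f'}}\beta_f^{ki}\tilde\beta_{f'}^{ki},\qquad
\Pi=\prod_{k=0}^\kappa\prod_{i=1}^La_{ki}b_{ki}.
\]
The double sum in $b_{ki}$ is over ordered pairs.

Let $\theta\in\Gamma$ have center $p$, and recall that $|u_f(\theta)-u_f(p)|\le1\le r$. If $f\notin I_k(p)$, then $u_f(\theta)\le t_k+r$, so all ramps for $u_f$ at level $k$ vanish at $\theta$. If $f\in I_{k-1}(p)$, then $u_f(\theta)>t_k+4r$, so they all equal one.

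Suppose that level $k$ is decisive at $p$. For the index $i$ in (D) we get $b_{ki}(\theta)=1-1+0=0$. Thus $\Pi(\theta)=0$, however large the other factors are.

Suppose that level $k$ is sparse at $p$. Let $n_i$ and $n_i'$ be the numbers of $f\in T_{ki}$ with $u_f(\theta)>t_k+2r$ and with $u_f(\theta)>t_k+3r$, respectively. The ramps $\beta,\tilde\beta$ can be nonzero only for indices counted by $n_i$, and for these indices all the $\alpha$ ramps of level $k$ equal one. The ramp $\gamma$ can be nonzero only for indices counted by $n_i'$, and for these indices $\beta=\tilde\beta=1$. Therefore
\[
0\le(1-n_i')^2=1-n_i'+n_i'(n_i'-1)\le b_{ki}(\theta)\le1+n_i(n_i-1)\le e^{n_i}.
\]
With $n=\sum_in_i$, property (S) gives $0\le a_{ki}(\theta)\le1-n/L$. Hence
\[
0\le\prod_{i=1}^La_{ki}(\theta)b_{ki}(\theta)\le(1-n/L)^Le^{n}\le1.
\]

By (\ref{eq:dich}), these two cases show that $0\le\Pi\le1$ on all of $\Gamma$. If $\max_fu_f(\theta)\le t$, every ramp vanishes and $\Pi(\theta)=1$. If $\max_fu_f(\theta)\ge t+5(\kappa+2)r$, then $I_{-1}(p)\ne\emptyset$, so some level is decisive and $\Pi(\theta)=0$. Thus $1-\Pi$ is a ramp for $\max_fu_f$ at $t$, of the required width.

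\emph{Step 4: the approximation error.} Replace every ramp by its observable approximation. The result is observable, because only functions built on disjoint sets of questions are multiplied. The approximations take values in $[-1,2]$ on $\Gamma$. So each of the $D_0/2$ factors of $\Pi$ has absolute value at most $7M^2$ before and after the replacement, and changes by at most $7M^2\varepsilon$. Replacing one factor at a time, we find that $\Pi$ changes by at most $(D_0/2)(7M^2)^{D_0/2}\varepsilon\le e^{C_0\ell^3}\varepsilon$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:sep}.}
Let $m\ge C_0\ell^3$ be an integer, and apply Lemma \ref{lem:lin} with $D=3D_0^2$. Its width is $r=O(m\ell^5)$. Divide the resulting sets into $3D_0$ groups of $D_0$. By Lemma \ref{lem:max}, the union of each group resolves every $v_q$, and hence every $-v_q$, with width $5(\kappa+2)r$ and error $e^{C_0\ell^3-m}\le1$.

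Divide these $3D_0$ unions into three groups of $D_0$, and apply Lemma \ref{lem:max} to the functions $-v_q$. We obtain three disjoint sets of questions. For every nonempty $Q'\subseteq Q$, each of them resolves $\min_{q\in Q'}v_q$ with width and error
\[
25(\kappa+2)^2r\le C_1m\ell^7\qquad\text{and}\qquad e^{2C_0\ell^3-m},
\]
where $C_1$ is an absolute constant. Choose $m=\lfloor(R-4)/(C_1\ell^7)\rfloor$. Since $\ell\le9\log N$ and $R\ge C\log^{10}N$, a sufficiently large absolute constant $C$ ensures that $m\ge C_0\ell^3$ and that the error is at most $\frac12\exp\{-R/(C\log^7N)\}$. The width is at most $R-4$.

If $S\cap\Gamma=\emptyset$, take $F=0$. Otherwise let $Q'$ consist of all centers of points of $S\cap\Gamma$, and put $v=\min_{q\in Q'}v_q$. By (\ref{eq:v}), $v\le1$ on $S\cap\Gamma$ and $v>R-3$ on $\Gamma\setminus S^R$. A ramp $\phi$ for $v$ at $t=1$, of width at most $R-4$, therefore satisfies $\ind_S\le1-\phi\le\ind_{S^R}$ on $\Gamma$. The observable approximation to $1-\phi$ satisfies (\ref{eq:sand}). The argument works for every larger $C$ as well. \qed

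\paragraph{Proof of Theorem \ref{thm:main}.}
Let $\Gamma$ be the union of the balls that support $\mu$ and $\nu$, and let $Q$ be the set of their centers. With $F$ from Proposition \ref{prop:sep},
\[
\mu(S)-\varepsilon\le\int F\,d\mu=\int F\,d\nu\le\nu(S^R)+\varepsilon.
\]
This proves (i).

For (ii), put $\Lambda=C\log^7N$ and $R=2\Lambda\log^3N\ge2$. Let $\Psi$ be $1$-Lipschitz on $\Theta$. For real $t$, let $\Delta(t)=\min_{q\in Q}|t-\Psi(q)|$ and $R_t=\max\{R,\Delta(t)/2\}$. Part (i) gives
\[
\mu(\Psi>t)\le\nu(\Psi\ge t-R_t)+e^{-R_t/\Lambda}.
\]
If $R_t>R$, then $R_t<\Delta(t)-1$, so $\Psi$ takes no value in $[t-R_t,t]$ on $\Gamma$. In all cases, therefore, $\nu(\Psi\ge t-R_t)=\nu(\Psi\ge t-R)$. Also $R_t\ge R/2+\Delta(t)/4$ and $e^{-R/(2\Lambda)}\le1/N$. Subtracting $\nu(\Psi>t)$ and integrating over $t$ gives
\[
\int\Psi\,d\mu-\int\Psi\,d\nu\le R+\frac1N\sum_{q\in Q}\int_{\mathbb R}e^{-|t-\Psi(q)|/(4\Lambda)}\,dt\le R+16\Lambda.
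\]
By Kantorovich--Rubinstein duality, $W(\mu,\nu)\le18C\log^{10}N$. Replacing $C$ by $18C$ completes the proof. \qed

\paragraph{Proof of Proposition \ref{prop:low}.}
For (a), let the answers after the first $k$ always be no, so that profiles are points of $[0,1]^k$. An $\ell_1$ ball of radius $k/12$ has volume $(k/6)^k/k!\le(e/6)^k<2^{-k}$. We can therefore choose, one after another, $2^k+1$ points that are pairwise at least $k/12$ apart. Their answer distributions are vectors in $\mathbb R^{2^k}$, so they satisfy a nontrivial linear relation. The coefficients of this relation sum to zero. Its positive and negative parts, normalized to have mass one, are the required $\mu$ and $\nu$. Each has at most $2^k\le N$ atoms.

For (b), give weight $2^{-J}\binom{J+1}{i}$ to the profile whose probabilities of yes all equal $i/(J+1)$, for $0\le i\le J+1$. Let $\mu$ use the even $i$ and $\nu$ the odd $i$. The probability of any pattern of answers is a polynomial of degree $J$ in $i$. Its difference of order $J+1$ vanishes, so $P_\mu=P_\nu$. \qed

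\paragraph{Proof of Corollary \ref{cor:cont}.}
In both families $\log N=O(\log J)$, so Theorem \ref{thm:main}(ii) gives the upper bound. The models of Proposition \ref{prop:low}(b) belong to both families, with every probability of yes equal to the first coordinate of $U\in[0,1]^s$. \qed

\paragraph{Proof of Corollary \ref{cor:prev}.}
Let $\mu,\nu$ be the two distributions of profiles, and let $\mu_c,\nu_c$ be their restrictions to $\Theta_c$. If $S\subseteq\Theta_c$ and $R\le gJ$, then $S^R$ does not meet $\Theta_{1-c}$, so $\nu(S^R)=\nu_c(S^R)$. Theorem \ref{thm:main}(i) with $S=\Theta_1$ and $R=gJ$, applied in both directions, gives the first bound.

Now take $R=C\log^{10}N$, for which the error in Theorem \ref{thm:main}(i) is at most $1/N\le1/J$. For any sets $A_j\subseteq\mathcal X_j$, the function $\Psi(\theta)=\sum_j\theta_j(A_j)$ is $1$-Lipschitz with values in $[0,J]$. Apply the theorem to $S=\Theta_c\cap\{\Psi>t\}$ and integrate over $t\in[0,J]$. This gives
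\[
\sum_{j=1}^J\big\{{\Pr}(X_j\in A_j,X^*=c)-{\Pr}'(X_j\in A_j,X^*=c)\big\}
=\int\Psi\,d\mu_c-\int\Psi\,d\nu_c\le R+1.
\]
Maximize over the sets $A_j$, do the same with the two models exchanged, and add. The total is at most $2(R+1)\le4R$. \qed

\paragraph{Proof of Theorem \ref{thm:exact}.}
Apply Proposition \ref{prop:sep} to the balls centered at the atoms of $\mu$, with $R=C\log^{10}N$, so that $\varepsilon\le1/(2N)$. Add any unused questions to the third set, so that the three sets partition the questions.

Fix one of these sets $B$. For each atom $q$, let $F_q\in\cO(B)$ satisfy (\ref{eq:sand}) with $S=\{q\}$. The $N\times N$ matrix $(F_q(p))$, indexed by the atoms, differs from the identity by at most $1/(2N)$ in each entry, so it is invertible. Each $F_q(p)$ is a linear functional of the distribution of $X_B$ under $p$. These $N$ distributions are therefore linearly independent.

Thus $P_\mu$ is a three-way array written as a sum of $N$ rank-one terms, with linearly independent factors in each of the three directions. By the theorem of \citet{Kr}, whose condition here reads $3N\ge2N+2$, every decomposition of this array into at most $N$ rank-one terms consists of the same terms. The total mass of a term is the share of a type, and its normalized marginals are that type's profile. Hence $\nu=\mu$. \qed

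\end{document}
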